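# Exact Identification of Global Minima in Rank Reduction of Correlation Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A test is developed that decides whether a local minimum of the nearest low-rank correlation matrix problem is a global minimum. The Lagrange multiplier test of Grubišić and Pietersz is only sufficient, fails on an open set of inputs, and does not cover general entry-wise weights. Our test admits any non-negative weights and never gives a false answer. For positive weights, it settles every local minimum of almost every input. It takes polynomial time once the rank, a quadratic growth margin and a conditioning parameter are fixed. For a correlation matrix with equal weights the last parameter drops out, because every local minimum satisfies the eigenvalue condition of the Lagrange test up to a factor 6. Without a margin, identification is coNP-hard, even if that condition is violated by a factor arbitrarily close to 1.

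## 1. Introduction

Let $C$ be a real symmetric $n\times n$ matrix with unit diagonal, and let $1\le d<n$. Write $C_{n,d}$ for the set of positive semidefinite $n\times n$ matrices with unit diagonal and rank at most $d$. Calibrating a $d$-factor model to the correlations $C$ leads to the following problem:

$$
\begin{array}{rl}
\textbf{Find} & X\in C_{n,d}\\
\textbf{to minimize} & f(X)=\sum_{i,j}W_{ij}(C_{ij}-X_{ij})^2 .
\end{array}\tag{1.1}
$$

The weights are symmetric and scaled so that $0\le W_{ij}\le1$, with $W_{ii}=0$. By *equal weights* we mean $W_{ij}=1$ for $i\ne j$. In that case $f(X)=\|C-X\|^2$, where $\|\cdot\|$ is the Frobenius norm.

The problem is non-convex, and numerical methods return a local minimum $X_0$. For equal weights, Grubišić & Pietersz (2007) compute from $X_0$ a diagonal matrix $\Lambda$ of Lagrange multipliers. They prove that $X_0$ is a global minimum if it carries the $d$ eigenvalues of $C+\Lambda$ of largest modulus. We call this the *Lagrange test*. When it fails, nothing can be concluded.

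An example shows what is missed. Let $J_p$ be the $p\times p$ matrix of ones, let $d=2$, and take

$$
C_3=\begin{pmatrix}1&-0.2&0.3\\-0.2&1&0.3\\0.3&0.3&1\end{pmatrix},\qquad
C=(C_3\otimes J_p)\oplus J_{9p},\qquad X_0=J_{3p}\oplus J_{9p}.\tag{1.2}
$$

The non-zero eigenvalues of $X_0$ are $9p$ and $3p$, while $C+\Lambda$ also has the eigenvalue $3.1p$. The Lagrange test therefore fails. Yet $f(X)\ge f(X_0)+\frac1{20}\|X-X_0\|^2$ for every feasible $X$ and every $p$; see Section 5.

This suggests defining the *margin* of a feasible point $X_0$ as

$$
\kappa^*=\inf_{X\in C_{n,d},\ X\ne X_0}\frac{f(X)-f(X_0)}{\|X-X_0\|^2}.
$$

The point $X_0$ is a global minimum if and only if $\kappa^*\ge0$. Our main result, Theorem 4.5, is a deterministic test that finds the sign of $\kappa^*$ whenever $|\kappa^*|>\kappa$, in time

$$
2^{\mathrm{poly}(d,\varrho,1/\kappa)}\cdot\mathrm{poly}(n,|\log\sigma|).
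$$

Here $\sigma$ is the $d$-th largest eigenvalue of $X_0$, and $\varrho$ compares the size of the residual with $\sigma$. A positive answer proves exact global optimality and uniqueness. A negative answer comes with a strictly better feasible matrix. The weights are arbitrary.

Three further results delimit the scope of the test. For positive weights, the exceptional case $\kappa^*=0$ occurs only for a null set of matrices $C$ (Proposition 3.3). If $C$ is a correlation matrix and the weights are equal, a converse of the Lagrange test shows that $\varrho=21\sqrt d$ is valid at every local minimum (Theorem 3.2). Finally, unless P = NP, the dependence on $1/\kappa$ cannot be polynomial, and neither can the dependence on $\varrho$ (Theorem 5.2).

Section 2 reviews earlier work. Section 3 relates the multipliers to the margin, and Section 4 develops the test. Section 5 treats a family of block matrices, which gives both example (1.2) and the hardness results. Section 6 concludes. The longer proofs are in the appendices.

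## 2. Literature review

We discuss four approaches to global optimality, starting with the most recent.

First, there are landscape theorems, which exclude non-global local minima after the rank has been increased. Boumal, Voroninski & Bandeira (2016) do so for generic linear objectives at rank about $\sqrt{2n}$. For the related problem of fitting exact squared distances, see Criscitiello et al. (2025) and Yan & Zhao (2026). Journée et al. (2010) show that rank-deficient local minima are global. None of these results decides optimality at a small prescribed rank that is attained.

Second, there are approximation schemes. Karpinski & Schudy (2008) treat $d=1$ with entries $\pm1$, and Anderson, Bakshi & Hopkins (2025) give additive schemes for low-dimensional embeddings. An approximation of the optimal value does not prove that a given point is optimal. We do borrow two ideas from this area: replacing a dense kernel by one of bounded rank, as in Frieze & Kannan (1999), and searching a grid over the few non-convex directions of a quadratic function, as in Vavasis (1992).

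Third, sum-of-squares relaxations certify the minimum of a generic polynomial program at some finite degree (Nie 2014). That theorem gives no bound on the degree, and so no polynomial running time.

Fourth, there is Lagrangian duality, which is the closest work. It was applied to (1.1) by Zhang & Wu (2003), turned into a test for a given point by Grubišić & Pietersz (2007), and studied further by Gao & Sun (2010) and Li & Qi (2011). The corresponding convex envelope is analysed by Grussler, Rantzer & Giselsson (2016). These certificates require a zero duality gap. To our knowledge, no earlier test covers all minima with a fixed margin in polynomial time.

### 2.1. Weighted norms

Evaluating the Lagrangian dual requires a nearest matrix of rank $d$. For general weights this is not given by an eigenvalue decomposition, a limitation that Grubišić & Pietersz point out. With weights in $\{0,1\}$, Problem (1.1) contains a completion problem that is NP-hard for every fixed $d\ge2$ (E.-Nagy, Laurent & Varvitsiotis 2012). Our test uses no low-rank projection of the unknown matrix, and our hardness results hold with equal weights.

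## 3. Lagrange multipliers and the margin

### 3.1. The Lagrange test

We write $\langle\cdot,\cdot\rangle$ for the trace inner product, $\|\cdot\|_2$ for the spectral norm, $|\cdot|$ for Euclidean length, and $\circ$ for the entry-wise product. Let $X_0=YY^T$, where $Y\in\mathbb R^{n\times d}$ has unit rows $y_i^T$, and put $B=W\circ(C-X_0)$.

The point $X_0$ is *stationary* if there is a diagonal matrix $\Lambda=\mathrm{diag}(\lambda_i)$ such that

$$N:=B+\Lambda\quad\text{satisfies}\quad NY=0 .$$

Every local minimum is stationary, by the multiplier rule on the product of spheres. The multipliers are unique, namely $\lambda_i=N_{ii}=-(BX_0)_{ii}$. For feasible $X$ we always write $E=X-X_0$. Since $E$ has zero diagonal,

$$
f(X)-f(X_0)=\sum_{i,j}W_{ij}E_{ij}^2-2\langle B,E\rangle,\qquad\langle B,E\rangle=\langle N,X\rangle.\tag{3.1}
$$

If $\operatorname{rank}X_0<d$, identification is immediate, as in Journée et al. (2010). If $N\preceq0$, then $X_0$ is a global minimum by (3.1). If $x^TNx>0$ for some $x$, then rescaling $X_0+txx^T$ to unit diagonal lowers $f$ for small $t>0$.

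From now on, $X_0$ is stationary of rank $d$, with smallest non-zero eigenvalue $\sigma\le n$. Let $P$ be the orthogonal projector onto its range, and put

$$\Pi=I-P,\qquad G=Y^TY,\qquad\mu_i=P_{ii}=y_i^TG^{-1}y_i,\qquad\omega=\|N\|_2/\sigma .$$

Note that $\sigma I\preceq G\preceq nI$, that $\mu_i\ge1/n$, and that $\sum_i\mu_i=d$. For equal weights $C+\Lambda=X_0+N$, so the Lagrange test reads as follows.

**Theorem 3.1** (Grubišić & Pietersz 2007). *With equal weights, if $\omega\le1$ then $X_0$ is a global minimum.*

In fact $\kappa^*\ge1-\omega$. To see this, let $Z\succeq0$ have rank $k$, non-zero eigenvalues at least $t>0$, and kernel projector $\Pi_Z$. By the Eckart–Young theorem, $Z$ is a nearest matrix of rank at most $k$ to $Z+t\Pi_Z$. Expanding the square gives

$$
\|X-Z\|^2\ge2t\langle\Pi_Z,X\rangle\qquad\text{whenever }\operatorname{rank}X\le k.\tag{3.2}
$$

With $Z=X_0$ we obtain $2\langle N,X\rangle\le2\omega\sigma\langle\Pi,X\rangle\le\omega\|E\|^2$, and the claim follows from (3.1).

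### 3.2. A converse

The next theorem shows that, for a correlation matrix, the condition of Theorem 3.1 is necessary up to an absolute constant. Its proof is in Appendix A.

**Theorem 3.2.** *Let $C\succeq0$ and let the weights be equal. Every local minimum $X_0$ of rank $d$ satisfies*

$$\omega\le6\qquad\text{and}\qquad\|C-X_0\|\le6\sqrt{3d}\,\sigma .$$

The constant 6 cannot be replaced by a number below 3. Take $n=3$ and $d=2$, with off-diagonal entries $c\in(0,1)$ in $C$ and $-\frac12$ in $X_0$. The three angles between the rows of $Y$ sum to $2\pi$, and $(\cos t-c)^2$ has second derivative $1-c>0$ at $t=2\pi/3$. So $X_0$ is a strict local minimum. Here $N=(c+\frac12)J_3$ and $\sigma=\frac32$, which gives $\omega=1+2c$.

### 3.3. Positivity of the margin

The proof of the following proposition is in Appendix B.

**Proposition 3.3.** *Suppose $W_{ij}>0$ for all $i\ne j$. For Lebesgue-almost every $C$, the global minimum is unique and has positive margin, and every other feasible point has negative margin.*

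For equal weights the margin has a simple meaning. By (3.1), for $0<\kappa<1$,

$$
\kappa^*\ge\kappa\iff X_0\text{ is a global minimum for the target }X_0+\frac{C-X_0}{1-\kappa}.\tag{3.3}
$$

The targets with margin at least $\kappa$ thus form a copy of the set of *all* targets for which $X_0$ is optimal, shrunk towards $X_0$ by the factor $1-\kappa$.

## 4. Solution methodology

We call $\varrho\ge1$ *admissible* if $\|B\|\le\varrho\sigma$, and if $\|E\|\le\varrho\sigma$ for every feasible $X$ with $f(X)\le f(X_0)$. Admissible values are available in advance:

- If $|C_{ij}|\le1$ for all $i,j$, take $\varrho=2n/\sigma$. This allows zero weights. It is bounded when the weakest factor explains a fixed share of the total variance $n$.
- If $W_{ij}\ge w>0$ for $i\ne j$, take $\varrho=\max\{1,\,2\sqrt{f(X_0)/w}\,/\sigma\}$. This is admissible by the triangle inequality.
- In the setting of Theorem 3.2, the previous choice shows that $\varrho=21\sqrt d$ is admissible.

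Running times refer to exact real arithmetic, with square roots and symmetric eigenvalue decompositions available at polynomial cost.

### 4.1. Basic idea

Fix an admissible $\varrho$, a number $\kappa\in(0,1]$, and $\theta\in\{0,\kappa\}$. Put $K_{ij}=W_{ij}-\theta$ for $i\ne j$ and $K_{ii}=0$, so that $|K_{ij}|\le1$. Define

$$
\Phi(X)=f(X)-f(X_0)-\theta\|E\|^2=\sum_{i,j}K_{ij}E_{ij}^2-2\langle B,E\rangle .
$$

A *violator* is a feasible $X\ne X_0$ with $\Phi(X)\le-\kappa\|E\|^2$. For $\theta=\kappa$, the violators are exactly the other feasible points that are at least as good as $X_0$.

We construct a search that finds a point with $\Phi<0$ whenever a violator exists. At distance $s$ from $X_0$, the search can afford an error of order $\kappa s^2$. To achieve this, we let the rows of $Y$ move randomly and independently. The mean of $\Phi$ is then a quadratic function on a convex set of moments. We show that, up to the permitted error, its non-linear part depends on a number of coordinates that is independent of both $n$ and $s$.

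### 4.2. Size of a displacement

The second estimate below is the key to that independence. It uses the unit diagonal to show that a displacement cannot concentrate on rows of small total leverage $\mu_i$. Both lemmas of this subsection are proved in Appendix C.

**Lemma 4.1.** *Every feasible $X$ with $\|E\|\le s$ can be written as $(Y+\Delta)(Y+\Delta)^T$, where the rows $\Delta_i^T$ of $\Delta$ satisfy*

$$
\sum_i\Delta_i^TG\Delta_i\le2s^2,\qquad
\Big(\sum_i\frac{|\Delta_i|^4}{\mu_i}\Big)^{1/2}\le4s+\frac{4\sqrt d\,s^2}{\sigma}.
$$

Because $X_0$ is stationary, only logarithmically many distances need to be examined. Put

$$
s_0=\frac{\kappa}{512\varrho}\Big(\frac\sigma n\Big)^{3/2},\qquad
\mathcal S=\{\,2^js_0:\ j\ge1,\ 2^js_0\le2\varrho\sigma\,\}.
$$

**Lemma 4.2.** *If a violator exists, then there are $s\in\mathcal S$ and a feasible $X$ with $\|E\|\le s$ and $\Phi(X)\le-\kappa s^2/8$.*

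### 4.3. The moment set

Let $\mathcal M$ be the convex set of families $z=(m_i,D_i)_{i=1}^n$, with $m_i\in\mathbb R^d$ and $D_i$ symmetric of order $d$, such that

$$D_i\succeq m_im_i^T,\qquad2y_i^Tm_i+\operatorname{tr}D_i=0 .$$

A feasible displacement $\Delta$ gives the point $z(\Delta)=(\Delta_i,\Delta_i\Delta_i^T)_i$ of $\mathcal M$. With $\beta=12\sqrt d\,\varrho$, define the convex subset

$$
\mathcal M_s=\Big\{z\in\mathcal M:\ \sum_i\operatorname{tr}(GD_i)\le2s^2,\quad\sum_i\frac{(\operatorname{tr}D_i)^2}{\mu_i}\le\beta^2s^2\Big\}.
$$

For $s\in\mathcal S$ we have $s\le2\varrho\sigma$, so the displacement of Lemma 4.1 satisfies $z(\Delta)\in\mathcal M_s$. Define further

$$\ell(z)=2\sum_{i,j}K_{ij}\,y_i^TD_jy_i-4\sum_{i,j}B_{ij}\,y_i^Tm_j,$$

$$
\bar\Phi(z)=\ell(z)+\sum_{i,j}K_{ij}\Big[2(y_i^Tm_j)(y_j^Tm_i)+4y_i^TD_jm_i+\langle D_i,D_j\rangle\Big]-2\sum_{i,j}B_{ij}\,m_i^Tm_j .\tag{4.1}
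$$

Passing to moments loses nothing, as the next lemma shows. The proof is in Appendix D.

**Lemma 4.3.** *If $X=(Y+\Delta)(Y+\Delta)^T$ is feasible, then $\bar\Phi(z(\Delta))=\Phi(X)$. Conversely, from any $z\in\mathcal M$ one can compute in polynomial time a feasible $X$ with $\Phi(X)\le\bar\Phi(z)$.*

### 4.4. Reduction to few coordinates

Put $\delta=(\kappa/(200\beta))^2$ and $L=4d+2\varrho$. The following lemma is proved in Appendix E.

**Lemma 4.4.** *One can compute in polynomial time a linear map $z\mapsto v(z)\in\mathbb R^k$ and a quadratic form $Q$ on $\mathbb R^k$ with these properties.*

1. *$k\le(3d^4+d\varrho^2)/\delta^2$, and $|Q(x)|\le L|x|^2$ for all $x$.*
2. *For $s\in\mathcal S$ and $z\in\mathcal M_s$, each coordinate of $v(z)$ has modulus at most $\beta s/\delta$.*
3. *For $s\in\mathcal S$ and $z\in\mathcal M_s$, we have $|\bar\Phi(z)-\ell(z)-Q(v(z))|\le\kappa s^2/40$.*

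By property 1, for every $c\in\mathbb R^k$ the function

$$\Psi_c(z)=\ell(z)+Q(v(z))+L|v(z)-c|^2$$

is convex. Let $\mathcal G_s$ be a cubic grid that contains a point within distance $s\sqrt{\kappa/(40L)}$ of every point of $[-\beta s/\delta,\beta s/\delta]^k$. The factor $s$ cancels, so $2^{\mathrm{poly}(d,\varrho,1/\kappa)}$ grid points suffice.

### 4.5. The algorithm

> **Algorithm 1.** Identification of a global minimum.
>
> *Input:* $C,\ W,\ X_0,\ \varrho,\ \kappa$.
>
> *Subroutine* Search$(\theta)$. For each $s\in\mathcal S$ and $c\in\mathcal G_s$, find $z\in\mathcal M_s$ that minimizes $\Psi_c$ to within $\kappa s^2/40$. If $\bar\Phi(z)<0$, return the matrix that Lemma 4.3 gives for $z$. If this never happens, fail.
>
> 1. If Search$(\kappa)$ fails, answer "global".
> 2. Otherwise, if Search$(0)$ returns a matrix, output that matrix.
> 3. Otherwise, answer "undecided".

We can now state the main result.

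**Theorem 4.5.** *Let $C$ be symmetric with unit diagonal, and let $0\le W_{ij}\le1$. Let $X_0$ be a stationary point of rank $d$, let $\varrho$ be admissible, and let $0<\kappa\le1$.*

1. *If Algorithm 1 answers "global", then $X_0$ is the unique global minimum of (1.1). If it outputs a matrix $X$, then $X\in C_{n,d}$ and $f(X)<f(X_0)$.*
2. *It answers "global" whenever $\kappa^*\ge\kappa$, and it outputs a matrix whenever $\kappa^*<-\kappa$.*
3. *Its running time is $2^{\mathrm{poly}(d,\varrho,1/\kappa)}\,\mathrm{poly}(n,|\log\sigma|)$.*

*Proof.* By Lemma 4.3, any matrix returned by Search is feasible and has $\Phi<0$. We claim that Search succeeds if a violator exists.

Take $s$ and $X$ from Lemma 4.2, and let $z^*=z(\Delta)\in\mathcal M_s$, with $\Delta$ from Lemma 4.1. Write $e=\kappa s^2/40$. By property 2 of Lemma 4.4, some $c\in\mathcal G_s$ has $L|v(z^*)-c|^2\le e$. By property 3, the point $z$ computed for this pair $(s,c)$ satisfies

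$$
\bar\Phi(z)\le\Psi_c(z)+e\le\Psi_c(z^*)+2e\le\bar\Phi(z^*)+4e\le-\frac{\kappa s^2}8+\frac{\kappa s^2}{10}<0 .
$$

This proves the claim.

If Search$(\kappa)$ fails, there is therefore no feasible $X\ne X_0$ with $f(X)\le f(X_0)$. For $\theta=0$, the inequality $\Phi(X)<0$ means $f(X)<f(X_0)$. This gives part 1.

If $\kappa^*\ge\kappa$, then $\Phi\ge0$ for $\theta=\kappa$, so Search$(\kappa)$ fails. If $\kappa^*<-\kappa$, then a violator exists for both values of $\theta$. This gives part 2.

For part 3, there are $|\mathcal S|=O(\log(2n\varrho/\kappa)+|\log\sigma|)$ scales. Each has $2^{\mathrm{poly}(d,\varrho,1/\kappa)}$ convex programs, and Appendix F shows that each program is solved in polynomial time. $\square$

The margin need not be known, since the algorithm can be run with $\kappa=1,\frac12,\frac14,\dots$ until it decides. Combining Theorem 4.5 with Theorem 3.2, Proposition 3.3 and the rank-deficient case of Section 3.1 gives the following.

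**Corollary 4.6.**

1. *For positive weights and almost every $C$, this procedure decides, for every local minimum, whether it is global.*
2. *Let $C$ be a correlation matrix and let the weights be equal. A local minimum of rank $d$ with $\kappa^*\ne0$ is decided in time $2^{\mathrm{poly}(d,1/|\kappa^*|)}\,\mathrm{poly}(n,|\log\sigma|)$.*

## 5. A special case: block matrices

In this section the weights are equal. Let $C_0$ be symmetric of order $m$ with unit diagonal, and let $r$ be its largest absolute row sum. Choose an integer $b\ge m+3r+1$. For $u\in\{\pm1\}^m$, put

$$C=C_0\oplus J_b\oplus\dots\oplus J_b,\qquad X_u=uu^T\oplus J_b\oplus\dots\oplus J_b,$$

with $d-1$ copies of $J_b$ in each. Both results of this section are proved in Appendix G.

**Lemma 5.1.** *Every $X_u$ is a strict local minimum of (1.1), and every global minimum is one of the $X_u$.*

We can now verify example (1.2), where $X_0=X_{\mathbf 1}$. The target $X_0+\frac{20}{19}(C-X_0)$ has the same block form as $C$, with the entries $-0.2$ and $0.3$ replaced by $-\frac5{19}$ and $\frac5{19}$. Lemma 5.1 applies with $b=9p$. For this target, minimizing $f(X_u)$ amounts to maximizing

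$$x_1^2+x_2^2+x_3^2+\tfrac{10}{19}(-x_1x_2+x_1x_3+x_2x_3),$$

where $x\in[-1,1]^3$ lists the three block means of $u$. This function is convex in each variable, so it is maximal at a vertex, and $(1,1,1)$ is a best vertex. By (3.3), $\kappa^*\ge\frac1{20}$.

On the other hand, $(1,-1,0)\otimes\mathbf 1$, padded with zeros, is an eigenvector of $N$ with eigenvalue $3.1p$. Hence $\omega\ge\frac{31}{30}$. The global minima for nearby targets are close to $X_0$, so the Lagrange test fails on a whole neighbourhood of $C$. Algorithm 1 certifies the family (1.2) in time polynomial in $p$.

The same construction shows the limits of any test.

**Theorem 5.2.** *Fix $d\ge1$ and $\epsilon>0$. For rational input and equal weights, it is coNP-hard to decide whether a given strict local minimum of rank $d$ is global. This remains true under either of the following restrictions:*

1. *$C$ is a correlation matrix and $\omega\le1+\epsilon$;*
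2. *it is promised that $\kappa^*\ge\frac12$ or $\kappa^*\le-1$.*

In the instances for restriction 1, $\varrho$ is bounded and negative margins are at least inverse polynomial in modulus. In those for restriction 2, $\kappa$ is fixed and $\varrho$ is polynomially bounded. So, unless P = NP, no Turing algorithm with the guarantees of Theorem 4.5 is polynomial in the input length and $1/\kappa$ for fixed $\varrho$, or in the input length and $\varrho$ for fixed $\kappa$.

## 6. Conclusions

We gave an exact test for global optimality in rank reduction of correlation matrices. It works in the presence of a duality gap and for entry-wise weights. For a correlation matrix with equal weights and fixed rank, local minima with $\omega\le1$ are global, local minima with $\omega>6$ do not exist, and those in between are decided in polynomial time for each fixed margin. Without a margin, hardness begins immediately above $\omega=1$.

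The constants in Algorithm 1 are far too large for practical use, so the result concerns complexity and is not a numerical method. We do not know whether the dependence on $d$ can be made polynomial, or what the best constant in Theorem 3.2 is.

## Appendix A. Proof of Theorem 3.2

*Step 1: $N\succeq0$.* The argument resembles that of Criscitiello et al. (2025, Lemma 3.2). Suppose the least eigenvalue of $N$ is $-t<0$, with unit eigenvector $x$. Then $X_0x=0$, so

$$0\le x^TCx=-t-\sum_i\lambda_ix_i^2 .$$

Hence $N_{ii}=\lambda_i\le-t$ for some $i$. The coordinate vector $e_i$ is then an eigenvector of $N$ for $-t$, so $X_0e_i=0$. This contradicts the unit diagonal.

Put $\nu=\|N\|_2$, so that $0\le\lambda_i\le\nu$. If $\nu=0$ then $C=X_0$, so assume $\nu>0$. Choose unit vectors $a$ and $q$ with $Na=\nu a$ and $X_0q=\sigma q$. Then $Pa=0$ and $Nq=0$. Define

$$h=\sum_i\frac{a_i^2q_i^2}{\mu_i}.$$

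*Step 2: $\omega h\le4$.* Since $N=\Pi(C+\Lambda)=\Pi(C+\Lambda)\Pi$, we have $B=\Pi C-P\Lambda$ and

$$(\Pi C\Pi)_{ii}=\lambda_i-(\Pi\Lambda\Pi)_{ii}=2\lambda_i\mu_i-(P\Lambda P)_{ii}.\tag{A.1}$$

Apply Cauchy–Schwarz, for the semidefinite form $C\oplus\Lambda$, to $(Bx)_i=(\Pi e_i)^TCx-(Pe_i)^T\Lambda x$. With (A.1) this gives

$$(Bx)_i^2\le2\lambda_i\mu_i\;x^T(X_0+N)x\qquad\text{for all }x.\tag{A.2}$$

Fix $i$, put $t=\lambda_i/\nu\in[0,1]$, and take $x=-a_iq+\sqrt t\,q_ia$. Since $B=N-\Lambda$,

$$(Bx)_i=\nu\sqrt t\,(\sqrt t+1-t)\,a_iq_i,\qquad x^T(X_0+N)x=\sigma a_i^2+\lambda_iq_i^2 .$$

If $t>0$, then (A.2) and $\sqrt t+1-t\ge1$ give

$$\nu\,\frac{a_i^2q_i^2}{\mu_i}\le2(\sigma a_i^2+\lambda_iq_i^2).$$

The same holds if $t=0$, because $\nu a_i^2\le N_{ii}=0$. Sum over $i$ and use $q^T\Lambda q=\sigma-q^TCq\le\sigma$. The result is $\nu h\le4\sigma$.

*Step 3: $\omega(1-h)\le1+h$.* Call $V\in\mathbb R^{n\times d}$ *tangent* if $VY^T$ has zero diagonal. By (3.1), the second-order condition at a local minimum is

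$$2\langle N,VV^T\rangle\le\|YV^T+VY^T\|^2\qquad\text{for all tangent }V.$$

Let $\Xi=aq^T-\mathrm{diag}(a_iq_i/\mu_i)P$ and $V=\Xi YG^{-1}$. Then $VY^T=\Xi$ has zero diagonal. Direct calculation gives $\|\Xi\|^2=a^T\Xi q=1-h$, and in particular $h\le1$.

Since $\Xi=\Xi P$ and $Pa=0$, we have $\operatorname{tr}\Xi^2\le\|P\Xi\|^2\le(1-h)-(1-h)^2$. Therefore

$$\tfrac12\|\Xi+\Xi^T\|^2=\|\Xi\|^2+\operatorname{tr}\Xi^2\le(1-h)(1+h).$$

Since $N\succeq\nu aa^T$ and $|Y^Tq|^2=\sigma$,

$$\langle N,VV^T\rangle\ge\nu|V^Ta|^2\ge\frac\nu\sigma(a^TVY^Tq)^2=\omega(1-h)^2 .$$

This proves the claim for $h<1$, and it is trivial for $h=1$. Together, Steps 2 and 3 give $\omega\le\omega h+1+h\le6$.

*Step 4: the residual.* We have $BP=-\Lambda P$, so $\|BP\|^2\le d\nu^2$. Also $\Pi B\Pi=\Pi C\Pi$ and $0\preceq\Pi C\Pi\preceq N$. By (A.1), $\operatorname{tr}(\Pi C\Pi)=\operatorname{tr}(P\Lambda)\le d\nu$, so $\|\Pi B\Pi\|^2\le d\nu^2$. Hence

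$$\|B\|^2\le2\|BP\|^2+\|\Pi B\Pi\|^2\le3d\nu^2\le108\,d\sigma^2.\qquad\square$$

## Appendix B. Proof of Proposition 3.3

Identify matrices with their off-diagonal parts, with inner product $\langle A,A'\rangle_W=\sum W_{ij}A_{ij}A'_{ij}$. The function

$$\phi(C)=\max_{X\in C_{n,d}}\big(2\langle C,X\rangle_W-\|X\|_W^2\big)$$

is convex and globally Lipschitz, and the maximum is attained exactly at the global minima of (1.1). By Alexandrov's theorem, a finite convex function has a second-order Taylor expansion at almost every point (Evans & Gariepy 1992, Section 6.4).

Let $C$ be such a point, and let $X_0$ be a global minimum, of any rank. The gradient of $\phi$ at $C$ is $2X_0$. For some $M>0$,

$$\phi(C+A)\le\phi(C)+2\langle X_0,A\rangle_W+M\|A\|_W^2\qquad\text{for all }A.$$

For small $A$ this follows from the expansion, and for the remaining $A$ from the Lipschitz bound.

For feasible $X$, the left side is at least $\phi(C)-f(X)+f(X_0)+2\langle X,A\rangle_W$. Taking $A=E/M$ gives $f(X)-f(X_0)\ge\|E\|_W^2/M$. So $X_0$ is unique and has positive margin. Any other feasible point is not a global minimum, so its margin is negative. $\square$

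## Appendix C. Proofs of Lemmas 4.1 and 4.2

*Proof of Lemma 4.1.* Write $X=UU^T$ with $U\in\mathbb R^{n\times d}$. After an orthogonal transformation of the columns, $Y^TU$ is symmetric positive semidefinite. Put $\Delta=U-Y$ and $D=\Delta^T\Delta$. Expanding as in Tu et al. (2016), with $Y^T\Delta$ symmetric,

$$\|E\|^2=\|D+\sqrt2\,Y^T\Delta\|^2+(4-2\sqrt2)\langle Y^TU,D\rangle+(2\sqrt2-2)\langle G,D\rangle .$$

All three terms are non-negative, so $\langle G,D\rangle\le2s^2$. This is the first bound, and it implies $\|\Delta\|^2\le2s^2/\sigma$.

For the second bound, use $\Pi\Delta\Delta^T\Pi=\Pi E\Pi$ to obtain

$$|\Delta_i|^2\le2|\Delta^T\Pi e_i|^2+2|\Delta^TPe_i|^2\le2(\Pi E\Pi)_{ii}+4\mu_is^2/\sigma .$$

Since $E_{ii}=0$, we have $(\Pi E\Pi)_{ii}=-e_i^T(2I-P)E\,Pe_i$. As $|Pe_i|^2=\mu_i$,

$$\sum_i\frac{(\Pi E\Pi)_{ii}^2}{\mu_i}\le\|(2I-P)E\|^2\le4s^2 .$$

The triangle inequality and $\sum_i\mu_i=d$ complete the proof. $\square$

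*Proof of Lemma 4.2.* Let $X$ be a violator and put $t=\|E\|$. Since $\theta\le\kappa$, we have $f(X)\le f(X_0)$, so $t\le\varrho\sigma$. If $t\ge s_0$, choose $s\in\mathcal S$ with $s/2\le t<s$, and we are done. For $t<s_0$ we will stretch $X$ away from $X_0$.

We first need an expansion. Consider any feasible displacement $\Delta$ with $\alpha=\|\Delta\|\le1$, and let $X$ and $E$ correspond to it. Its tangent part $V$ has rows $V_i=\Delta_i+\frac12|\Delta_i|^2y_i$, so $\|V\|\le\alpha$ and $\|\Delta-V\|\le\alpha^2/2$. Put

$$T=YV^T+VY^T,\qquad H(V)=\sum_{i,j}K_{ij}T_{ij}^2-2\langle N,VV^T\rangle .$$

Then $\|T\|\le2\sqrt n\,\alpha$ and $\|E-T\|\le2\sqrt n\,\alpha^2$. Moreover $\langle B,E\rangle=\langle N,\Delta\Delta^T\rangle$, and $\|N\|_2\le(1+\sqrt n)\|B\|\le2\varrho n^{3/2}$. Hence

$$|\Phi(X)-H(V)|\le(12n+2\|N\|_2)\alpha^3\le16\varrho n^{3/2}\alpha^3 .$$

If $\alpha\le2\tau/\sqrt\sigma$ for some $\tau\le s_0$, then $\alpha\le1$, and the choice of $s_0$ gives

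$$|\Phi(X)-H(V)|\le\kappa\tau^2/4,\qquad\|E-T\|\le\tau/64 .\tag{C.1}$$

Represent the violator as in Lemma 4.1, so that $\alpha\le\sqrt2\,t/\sqrt\sigma$. By (C.1) with $\tau=t$, we have $H(V)\le-\frac34\kappa t^2$ and $\|T\|\le\frac{65}{64}t$. Put $V'=(s_0/t)V$, which has norm at most $\sqrt2\,s_0/\sqrt\sigma<1$, and define

$$\Delta'_i=V'_i-\Big(1-\sqrt{1-|V'_i|^2}\Big)y_i .$$

This displacement is feasible, its tangent part is $V'$, and $\|\Delta'\|\le\sqrt2\|V'\|\le2s_0/\sqrt\sigma$. By (C.1) with $\tau=s_0$, the corresponding matrix $X'$ satisfies $\|X'-X_0\|\le2s_0$ and $\Phi(X')\le-\kappa s_0^2/2$. Take $s=2s_0$. $\square$

## Appendix D. Proof of Lemma 4.3

Let $\Delta_1,\dots,\Delta_n$ be independent random vectors with $|y_i+\Delta_i|=1$, means $m_i$ and second moments $D_i$. For $i\ne j$,

$$E_{ij}=y_i^T\Delta_j+y_j^T\Delta_i+\Delta_i^T\Delta_j .$$

Expand the square, and use independence together with the symmetry and zero diagonals of $K$ and $B$. This gives $\mathbb E\,\Phi(X)=\bar\Phi(z)$. The first assertion is the deterministic case.

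Every $z\in\mathcal M$ arises in this way. Fix $i$, and put $u=y_i+m_i$ and $\Sigma=D_i-m_im_i^T\succeq0$. Then $t:=\operatorname{tr}\Sigma=1-|u|^2$. If $t=0$, take $\Delta_i=m_i$.

Otherwise, work in an orthonormal eigenbasis of $\Sigma$. Choose coordinate $j$ with probability $\Sigma_{jj}/t$, and replace $u_j$ by $\pm\sqrt{u_j^2+t}$, with the sign chosen at random so that the mean is $u_j$. The result is a unit vector with mean $u$ and covariance $\Sigma$, which we take as $y_i+\Delta_i$. It has at most $2d$ values.

Now fix the rows one at a time, each to a value that does not increase the conditional mean of $\Phi$. Each conditional mean is a value of $\bar\Phi$, so at most $2dn$ evaluations are needed. $\square$

## Appendix E. Proof of Lemma 4.4

*Change of variables.* Define the $d\times d$ matrices

$$A_i=G^{-1/2}y_im_i^TG^{1/2},\qquad S_i=G^{1/2}D_iG^{-1/2}.$$

They are linear in $z$, and the bracket in (4.1) equals $2\operatorname{tr}(A_iA_j)+4\langle A_i,S_j\rangle+\langle D_i,D_j\rangle$. On $\mathcal M_s$ we have

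$$
\sum_i\frac{\|A_i\|^2}{\mu_i}=\sum_im_i^TGm_i\le2s^2,\qquad
\sum_i\frac{\|D_i\|^2}{\mu_i}\le\beta^2s^2,\qquad
\sigma\sum_i|m_i|^2\le2s^2 .\tag{E.1}
$$

Writing $S_i=(G^{1/2}D_i^{1/2})(D_i^{1/2}G^{-1/2})$, we also have

$$
\|S_i\|\le\Big(\frac{\operatorname{tr}(GD_i)\operatorname{tr}D_i}{\sigma}\Big)^{1/2}\le\frac{\operatorname{tr}(GD_i)}\sigma .\tag{E.2}
$$

*Truncation.* Let $\tilde K_{ij}=\sqrt{\mu_i\mu_j}\,K_{ij}$. Row $j$ of $\tilde K$ has squared length at most $d\mu_j$, so $\|\tilde K\|\le d$. Retain the orthonormal eigenvectors $\xi$ of $\tilde K$ whose eigenvalues $\gamma_\xi$ exceed $\delta$ in modulus. There are at most $d^2/\delta^2$ of them.

Let $F$ be the discarded part of $\tilde K$. Then $\|F\|_2\le\delta$. Since $F$ is $\tilde K$ times an orthogonal projector, row $j$ of $F$ also has squared length at most $d\mu_j$.

In the same way, retain the eigenvectors $\eta$ of $B/\sigma$ whose eigenvalues $\gamma_\eta$ exceed $\delta$ in modulus. There are at most $\varrho^2/\delta^2$ of them. Let $v(z)$ list the entries of

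$$
A_\xi=\sum_i\frac{\xi_iA_i}{\sqrt{\mu_i}},\qquad
S_\xi=\sum_i\frac{\xi_iS_i}{\sqrt{\mu_i}},\qquad
D_\xi=\sum_i\frac{\xi_iD_i}{\sqrt{\mu_i}},\qquad
m_\eta=\sqrt\sigma\sum_i\eta_im_i,
$$

and put

$$Q=\sum_\xi\gamma_\xi\big(2\operatorname{tr}A_\xi^2+4\langle A_\xi,S_\xi\rangle+\|D_\xi\|^2\big)-2\sum_\eta\gamma_\eta|m_\eta|^2 .$$

*Properties 1 and 2.* Property 1 follows by counting, and from $|\gamma_\xi|\le d$ and $|\gamma_\eta|\le\varrho$. Property 2 for $A_\xi$, $D_\xi$ and $m_\eta$ follows from (E.1) and Cauchy–Schwarz. For $S_\xi$, the eigenvector equation gives $|\xi_i|\le\sqrt{d\mu_i}/\delta$. By (E.2) and $s\le2\varrho\sigma$,

$$\|S_\xi\|\le\frac{2\sqrt d\,s^2}{\delta\sigma}\le\frac{\beta s}\delta .$$

*Property 3.* The difference $\bar\Phi-\ell-Q\circ v$ consists of the four non-linear terms of (4.1), formed with the discarded parts of the two kernels. By (E.1), the terms in $(A,A)$, $(D,D)$ and $(m,m)$ are at most $4\delta s^2$, $\beta^2\delta s^2$ and $4\delta s^2$ in modulus.

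The remaining term is $4\sum_j\langle R_j,S_j\rangle$, where $R_j=\sum_iF_{ij}A_i/\sqrt{\mu_i\mu_j}$. The spectral bound and the row bound on $F$ give, respectively,

$$\sum_j\mu_j\|R_j\|^2\le2\delta^2s^2,\qquad\max_j\|R_j\|^2\le2ds^2 .$$

Therefore $\sum_j\mu_j\|R_j\|^4\le4d\delta^2s^4$. By (E.2) and Hölder's inequality with exponents $2,4,4$,

$$
\begin{aligned}
\sum_j\|R_j\|\|S_j\|
&\le\sigma^{-1/2}\Big(\sum_j\operatorname{tr}(GD_j)\Big)^{1/2}\Big(\sum_j\frac{(\operatorname{tr}D_j)^2}{\mu_j}\Big)^{1/4}\Big(\sum_j\mu_j\|R_j\|^4\Big)^{1/4}\\
&\le2s^2\Big(\frac{\beta\delta\sqrt d\,s}\sigma\Big)^{1/2}\le\beta\sqrt\delta\,s^2 .
\end{aligned}
$$

The last step uses $\sqrt d\,s/\sigma\le\beta/6$. Since $\beta\ge12$ and $\beta\sqrt\delta=\kappa/200$, the total error is at most

$$\big(8\delta+\beta^2\delta+4\beta\sqrt\delta\big)s^2\le5\beta\sqrt\delta\,s^2=\kappa s^2/40.\qquad\square$$

## Appendix F. Solution of the convex programs

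We use the ellipsoid method in the following form (Bubeck 2015, Section 2.2). Suppose a convex body has a separation oracle, contains a ball of radius $r$, and lies in a known ball of radius $R$. Suppose a convex function with computable gradient is bounded by $M$ in modulus on the body. Then a feasible point with objective error at most $e$ is found with a number of operations and oracle calls polynomial in the dimension and $\log(MR/(re))$.

We work in the linear space given by the equations $2y_i^Tm_i+\operatorname{tr}D_i=0$. Separation from $\mathcal M_s$ requires $n$ eigenvalue decompositions of order $d+1$ and the evaluation of two explicit convex constraints. On $\mathcal M$ we have $|m_i|\le2$ and $\operatorname{tr}D_i\le4$, so $R=5\sqrt n$ is valid.

The set $\mathcal M$ contains $0$, and it contains the ball of radius $1/(4d)$ about $(-y_i,\;y_iy_i^T+I/d)_i$. Using $G\preceq nI$ and $\mu_i\ge1/n$, we find that $t\mathcal M\subset\mathcal M_s$ for $t=\min(1,s^2)/(4n^2)$. Hence $r=t/(4d)$ is valid.

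Finally, $s_0\le s\le2\varrho n$, and $|\Psi_c|$ is bounded on $\mathcal M_s$ by a polynomial in $n$, $\varrho$ and $1/\kappa$. So each program is solved in time polynomial in $n$, $\varrho$, $1/\kappa$ and $|\log\sigma|$. $\square$

## Appendix G. Proofs of Lemma 5.1 and Theorem 5.2

*Proof of Lemma 5.1.* Let $Z=0\oplus J_b\oplus\dots\oplus J_b$, which has rank $d-1$, and let $\hat C=C-Z$. By rotating the columns of a factor of a feasible $X$, we can write

$$X=X'+yy^T,\qquad X'\succeq0,\qquad\operatorname{rank}X'\le d-1,\qquad Zy=0 .$$

Let $u\in\{\pm1\}^m$ be a sign vector of the first $m$ entries of $y$. Put $t=\sum_{i\le m}(1-y_i^2)=\sum_{i\le m}X'_{ii}$. We have four estimates:

- $\|X'-Z\|^2\ge2bt$, by (3.2).
- $\|X-Z\|^2\ge\|X'-Z\|^2+|y|^4\ge\|X'-Z\|^2+m^2-2mt$.
- $\langle\hat C,X'\rangle\le rt$, since $\|C_0\|_2\le r$.
- $y^T\hat Cy\le u^TC_0u+2rt$, since $\sum_{i\le m}|y_i-u_i|\le t$.

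Inserting these in $f(X)=\|X-Z\|^2-2\langle\hat C,X\rangle+\|C_0\|^2$ gives

$$f(X)\ge f(X_u)+\|X'-Z\|^2-(2m+6r)t\ge f(X_u)+\frac{\|X'-Z\|^2}b .$$

If $X'=Z$, the unit diagonal forces $X=X_u$. So $f(X)>f(X_u)$ unless $X=X_u$, which proves the second assertion.

For the first assertion, let $X$ tend to $X_w$ for some $w\in\{\pm1\}^m$. Every limit point of $(X',y)$ is a decomposition of $X_w$ of the above form. Its vector $y$ lies in $\operatorname{range}X_w\cap\ker Z$, which is spanned by $(w,0)$, and the rank bound on $X'$ forces $y=\pm(w,0)$. Thus $X_u=X_w$ for all $X$ close to $X_w$, and $X_w$ is a strict local minimum. $\square$

*Proof of Theorem 5.2.* It is NP-complete to decide whether a graph on $p$ vertices has a cut with more than $k$ edges (Garey, Johnson & Stockmeyer 1976). For $x\in\{0,1\}^p$ and $x_{p+1}\in\{0,1\}$, put

$$g=\mathrm{cut}(x)-kx_{p+1}-p(1-x_{p+1})\sum_{i\le p}x_i .$$

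Then $g$ vanishes at the origin and is non-positive when $x_{p+1}=0$. It takes a positive value, necessarily at least 1, exactly when such a cut exists.

Substitute $x_i=(1-u_0u_i)/2$, with $u\in\{\pm1\}^m$ and $m=p+2$. This gives

$$8g=u^TAu-\mathbf 1^TA\mathbf 1,$$

where $A$ is a symmetric integer matrix with zero diagonal and polynomially bounded entries. Let $a$ be its largest absolute row sum. In both constructions below we take $X_0=X_{\mathbf 1}$, which is a strict local minimum by Lemma 5.1 and has $\sigma=m$.

*Restriction 1.* Let $C_0=I+A/(2a)$, which is positive definite. Then $f(X_u)-f(X_0)=-8g/a$. By Lemma 5.1, $X_0$ is global if and only if no such cut exists. Otherwise $\kappa^*\le-4/(am^2)$, since $\|X_u-X_0\|^2\le2m^2$.

The only non-zero block of $N$ is

$$mI-J_m+\frac{A-\mathrm{diag}(A\mathbf 1)}{2a},$$

so $\omega\le1+1/m$. Adding isolated vertices to the graph makes $1/m\le\epsilon$.

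*Restriction 2.* Let $C_0=J_m+m^2A$. Choose $b$ of polynomial size, large enough for Lemma 5.1 to apply both to $C_0$ and to $J_m+2m^2A$. We have

$$f(X_u)-f(X_0)=\|X_u-X_0\|^2-16m^2g .$$

If a cut with more than $k$ edges exists, this gives $\kappa^*\le-7$. If not, then $g\le0$ everywhere. The same formula with $32$ in place of $16$ then shows that $X_0$ is a global minimum for the target $X_0+2(C-X_0)$. By (3.3), $\kappa^*\ge\frac12$. $\square$
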